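# Zero-Field Ising Model Selection on Sparse Random Graphs: The Paramagnetic Phase and Logarithmic Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when $O(\log p)$ samples determine the graph of a zero-field Ising model on an Erdős–Rényi graph with $p$ nodes and fixed average degree $c$. Let the edge potentials be i.i.d. copies of a fixed variable $J$, with $|J|$ bounded away from zero and infinity. Put $b_1=c\,\mathbb E\tanh J$ and $b_2=c\,\mathbb E\tanh^2J$. If $b_1<1$ and $b_2<1$, a test on pairwise correlations recovers the graph from $n=O(J_{\min}^{-2}\log p)$ samples in time $O(np^2)$. If $b_2>1$, or if $b_1>1>b_2$, no estimator is consistent with $O(\log p)$ samples. This settles the question away from the lines $b_1=1$ and $b_2=1$. Earlier logarithmic guarantees required $c\tanh J_{\max}<1$. For random signs, and for antiferromagnets, the admissible potentials thus grow from order $1/c$ to order $1/\sqrt c$. For random signs the guarantee extends to power-law random graphs with exponent above three.

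**Keywords:** Ising model selection, sparse random graphs, spin glasses, Kesten–Stigum threshold, necessary conditions.

## 1 Introduction

An Ising model encodes the dependencies among $p$ binary variables in a graph. In high-dimensional applications one wants to estimate this graph from a number of samples that is only logarithmic in $p$. For trees this is done by the Chow–Liu algorithm [3]. For graphs of bounded degree it can be done efficiently at every temperature [5–7].

Sparse random graphs have unbounded degrees, and the bounds of [5–7] are not logarithmic on them. Anandkumar, Tan and Willsky [1] obtained a logarithmic bound by exploiting small local separators. Their main theorem uses about $J_{\min}^{-4}\log p$ samples, reduced to $J_{\min}^{-2}\log p$ in [2]. It assumes generic potentials below a correlation-decay threshold $J^*$, which for average degree $c$ means $c\tanh J_{\max}<1$. Wu, Srikant and Ni [4] treated non-generic potentials under the same threshold.

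This threshold ignores cancellations between paths of opposite signs. We show that, once cancellations are taken into account, logarithmic sample complexity holds throughout the paramagnetic phase of the Viana–Bray model [10, 11]. We also show that it stops at the boundary of that phase.

### 1.1 Summary of Results

All results concern zero external field and fixed $c$.

Theorem 1 gives a consistent test with $O(J_{\min}^{-2}\log p)$ samples and no genericity assumption. On Erdős–Rényi graphs it covers every fixed law of i.i.d. potentials, bounded away from zero and infinity in modulus, with $b_1<1$ and $b_2<1$. On power-law graphs with exponent above three, it covers independent centered potentials up to the corresponding second-moment threshold. For random signs and potentials of order $1/\sqrt c$, the sample size is $O(c\log p)$. This matches the necessary condition in [1, Theorem 2], whereas the best rates in [1] and [2] are $c^4\log p$ and $c^2\log p$.

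Theorem 2 is a converse for i.i.d. potentials on Erdős–Rényi graphs. If $b_2>1$ or $b_1>1>b_2$, then $O(\log p)$ samples are insufficient, even with unlimited computation. Bento and Montanari [12] showed that long-range correlations defeat particular algorithms. On these ensembles they defeat every estimator that uses $O(\log p)$ samples.

## 2 Preliminaries

### 2.1 Graphical Models

We identify a graph $G$ on $V=\{1,\dots,p\}$ with its edge set, and write $x_A=\prod_{i\in A}x_i$. The zero-field Ising model on $G$ is

$$P(x)\propto\exp\Big[\sum_{e\in G}J_ex_e\Big]\propto\prod_{e\in G}(1+\theta_ex_e),\qquad x\in\{-1,1\}^p,\quad \theta_e=\tanh J_e. \tag{1}$$

We assume $0<J_{\min}\le|J_e|\le J_{\max}$ on $G$, and set $\theta_{\max}=\tanh J_{\max}$.

Brackets $\langle\cdot\rangle$ denote expectation under (1), and $\langle\cdot\rangle_H$ refers to the model on a subgraph $H$. The correlation matrix is $\Sigma_{uv}=\langle x_ux_v\rangle$. Its empirical version from $n$ i.i.d. samples is $\widehat\Sigma$, and $\Sigma_A$ is the principal submatrix on $A$. Paths are self-avoiding, and $d(u,v)$ is the distance in $G$. An event holds a.a.s. if its probability tends to one as $p\to\infty$.

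### 2.2 Tractable Graph Families

**Definition 1 (Branching bound).** An ensemble has *branching at most $c$* if its edges are independent and there are weights $y_i\ge0$ and a constant $\delta\in(0,1/2)$ such that, for large $p$,

$$\mathbb P(ij\in G)\le y_iy_j,\qquad \sum_iy_i^2\le c,\qquad \max_iy_i\le p^{-\delta}.$$

**(Example 1) Erdős–Rényi Graphs:** For $\mathcal G_{\rm ER}(p,c/p)$, take $y_i=\sqrt{c/p}$.

**(Example 2) Power-Law Graphs:** Consider the Chung–Lu model with expected degrees $d_i=d_0(p/i)^{1/(\nu-1)}$, where $d_0$ is fixed and $\nu>3$. Take $y_i=d_i/(\sum_jd_j)^{1/2}$. Then $c$ is any bound on $\sum d_i^2/\sum d_i$. The maximum degree is a power of $p$.

## 3 Method and Guarantees

### 3.1 Assumptions

We require (A1) and any one of (A2a)–(A2c).

**(A1) Scaling Requirements:** The parameters $c$ and $J_{\max}$ are fixed, and $J_{\min}\ge p^{-o(1)}$. For a sufficiently large absolute constant $C_0$,

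$$n\ge C_0\,e^{48J_{\max}}J_{\min}^{-2}\log p .$$

**(A2a) I.i.d. Potentials:** $G\sim\mathcal G_{\rm ER}(p,c/p)$. The potentials are drawn i.i.d. from a fixed law, independently of $G$, and

$$b_1:=c\,\mathbb E\theta<1,\qquad b_2:=c\,\mathbb E\theta^2<1 .$$

**(A2b) Centered Potentials:** The ensemble has branching at most $c$. Given $G$, the potentials are independent, with $\mathbb E[\theta_e\mid G]=0$ and $\mathbb E[\theta_e^2\mid G]\le a$ for a constant $a<1/c$.

**(A2c) Arbitrary Potentials:** The ensemble has branching at most $c$, and $c\,\theta_{\max}<1$.

Assumption (A2c) is the regime of [1, 2, 4]; the other two contain the new range. There is no lower bound on $b_1$ in (A2a), so the antiferromagnet $J_e\equiv-J$ is covered whenever $c\tanh^2J<1$. Assumption (A2b) holds if the magnitudes depend arbitrarily on $G$, the signs are independent and fair, and $c\,\theta_{\max}^2<1$.

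### 3.2 Inverse Correlation Threshold Test

Set

$$\tau=\frac{J_{\min}}{2\cosh^2(2J_{\max})},\qquad \Lambda=5\cosh^2(5J_{\max}),\qquad \varepsilon=\frac{\tau}{20\Lambda^2}.$$

The test, denoted ICT, has two steps.

1. Form the graph $\widehat G_0$ of pairs with $|\widehat\Sigma_{uv}|>2\varepsilon$. Let $\mathcal C(u)$ be the set of nodes at distance one or two from $u$ in $\widehat G_0$.
2. Declare $v\in\mathcal C(u)$ a neighbor of $u$ if

$$\min_{|S|\le2}\ \max_{|T|\le1}\ \Big|\big[(\widehat\Sigma_{\{u,v\}\cup S\cup T})^{-1}\big]_{uv}\Big|>\tau, \tag{2}$$

where $S$ and $T$ range over subsets of $\mathcal C(u)\setminus\{v\}$.

Screening by correlations and the min–max form of (2) follow [4]. Inverse covariance matrices were used for discrete models by Loh and Wainwright [13].

**Theorem 1 (Structural consistency of ICT).** *For the zero-field model (1), assume (A1) and one of (A2a)–(A2c). Then*

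$$\lim_{p\to\infty}\mathbb P\,[\mathrm{ICT}(\mathbf x^n)\ne G]=0 .$$

*A.a.s. the test uses $O(np^2)+p^{5/2+o(1)}$ arithmetic operations, and $O(np^2)$ on Erdős–Rényi graphs.*

**Consistency guarantee.** The probability is over the graph, the potentials and the samples. The test needs only $J_{\min}$ and $J_{\max}$ as side information.

**Sample complexity.** The constant in (A1) depends neither on $c$ nor on the distance to the threshold. These affect only how large $p$ must be. With $c\ge1$, fair signs and $|\theta_e|=(2c)^{-1/2}$, we get $n=O(c\log p)$ with an absolute constant. Order $c\log p$ is necessary on $\mathcal G_{\rm ER}(p,c/p)$ by [1, Theorem 2].

**Comparison with regression approaches.** The bounds in [6, 7] are exponential in the width $\max_u\sum_v|J_{uv}|$. For fixed potentials they give $\exp(\Theta(\log p/\log\log p))$ samples in Example 1 and $\exp(p^{\Omega(1)})$ in Example 2. Gaitonde and Mossel [8] replace the width by a bound on typical local fields, which must still hold at every node. Chandrasekaran and Klivans [9] allow random potentials $\pm\beta/\sqrt{\Delta+1}$ on any graph of maximum degree $\Delta$, at a cost of $\exp(O(\beta^2+\beta\sqrt{\log p}))$. Here $\beta$ is of order $\sqrt\Delta$. None of these bounds is polylogarithmic in our setting.

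**Proof Outline.** The main step shows that correlations are determined by local neighborhoods, simultaneously for all pairs of nodes. Conditioning on a worst-case boundary, as in [1, 2, 4], cannot give this beyond $J^*$. We use the high-temperature expansion, in the spirit of Aizenman, Lebowitz and Ruelle [14]. We bound arbitrarily high moments of its terms of polylogarithmic size, and control larger terms by a first or second moment. A nonzero mean of the potentials is absorbed into a Curie–Weiss reference measure. The local neighborhoods have at most one cycle, and there the inverse correlation matrix is supported on the edges. Appendix A gives the proof. For recent work up to the same threshold on zeros and algorithms for the antiferromagnet on a given graph, see [15].

## 4 Necessary Conditions for Model Selection

We now show that neither inequality in (A2a) can be relaxed to a larger constant.

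**Theorem 2 (Weak converse).** *Let $G\sim\mathcal G_{\rm ER}(p,c/p)$ with $c$ fixed. Let the potentials in the zero-field model (1) be i.i.d. from a fixed law supported on $J_{\min}\le|J|\le J_{\max}$. Suppose that $b_2>1$, or that $b_1>1>b_2$. Then for every $K>0$ there is $\kappa>0$ such that every estimator $\widehat G$ using $n\le K\log p$ samples satisfies*

$$\liminf_{p\to\infty}\mathbb P\,[\widehat G\ne G]\ge\kappa .$$

**Corollary 1 (Threshold).** *For the ensemble of Theorem 2 with any $b_1\ne1$ and $b_2\ne1$, consistent recovery from $O(\log p)$ samples is possible if and only if $\max(b_1,b_2)<1$.*

**Analysis tools.** Arrange the data in an $n\times p$ matrix. Two nodes with equal columns can be exchanged without changing the posterior. We show that long-range order makes a positive fraction of the spins almost determined by a bounded number of others, which forces two columns to coincide. This uses the pinning argument of [16, 17]. We establish long-range order through the Bethe Hessian [18, 19] when $b_2>1$, and through quadratic replica coupling [11] when $b_1>1>b_2$. Appendix B gives the proof.

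**External fields.** The zero-field assumption cannot simply be dropped from Theorem 1. Take constant positive potentials and a constant positive field on $\mathcal G_{\rm ER}(p,c/p)$. By Griffiths' inequality, comparing with a star, a spin of degree $d$ equals $+1$ except with probability $e^{-\Omega(d)}$. A.a.s. two nodes have degree at least $\log p/(2\log\log p)$. With $O(\log p)$ samples their columns are a.a.s. equal, and Lemma 6 below rules out consistency.

## 5 Conclusion

For zero-field Ising models with i.i.d. potentials on sparse Erdős–Rényi graphs, the boundary of logarithmic sample complexity is the boundary of the paramagnetic phase. We have not treated the critical cases, growing $c$, or the small-world graphs and Gaussian models also considered in [1]. The exact sample complexity in the spin-glass phase remains open.

## Appendix A: Proof of Theorem 1

Throughout, $p$ is large and $C$ denotes a constant that depends only on the fixed parameters. We write $\mathbb E_x$ for the uniform average over $x$. For an edge set $F$, let $\partial F$ be its set of odd-degree nodes, $\operatorname{cyc}(F)$ the dimension of its cycle space, and $\theta^F=\prod_{e\in F}\theta_e$. Put $L=\lceil\log^3p\rceil$ and $r=\lfloor\gamma\log p\rfloor$, where $\gamma>0$ is a sufficiently small constant.

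### A.1 Counting subgraphs

**Lemma 1.** *Let $0\le v_i\le Cp^{-\delta}$ and $\sum v_i^2\le\rho$ for a constant $\rho<1$. Put $w(H)=\prod_{ij\in H}v_iv_j$. Fix $Q\ge1$, let $|A|\le4$, and let $\operatorname{leaf}(H)$ count the degree-one nodes of $H$ outside $A$. Then*

$$\sum_{|H|\le QL}w(H)\,Q^{\operatorname{cyc}(H)}\,p^{-\frac34\operatorname{leaf}(H)}=O(1), \tag{3}$$

*and the sets $H$ that are not vertex-disjoint unions of cycles contribute $O(p^{-\delta/2})$. Moreover, for every $B\subseteq V$,*

$$\sum_{\partial F=B}w(F)\le(1-\rho)^{-1/2}. \tag{4}$$

*Proof.* The components of $H$ that are cycles contribute a factor of at most $\exp(Q\sum_{\ell\ge3}\rho^\ell)$. In the other components, suppress all nodes of degree two. This leaves a multigraph with $m\le QL$ edges. It has at most $(2m)^{2m}$ possible isomorphism types, and its cycle space has dimension at most $m$.

Summing over the suppressed nodes along one edge gives at most $1/(1-\rho)$. Summing over the label of a node of degree $d\ge3$ gives at most $(Cp^{-\delta})^{d-2}$. For $d=1$ it gives at most $\sum_{i\in A}v_i+p^{-3/4}\sum_iv_i\le Cp^{-\delta}+p^{-1/4}$. Both bounds are at most $(Cp^{-\delta/3})^d$. The degrees sum to $2m$, so the total for a given $m$ is at most $(CQm^2p^{-2\delta/3})^m$. The sum over $1\le m\le QL$ is $O(p^{-\delta/2})$.

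The sum in (4) equals $\mathbb E_x[x_B\prod_{i<j}(1+v_iv_jx_ix_j)]$. This is at most $\mathbb E_x\exp(\frac12(\sum v_ix_i)^2)\le(1-\rho)^{-1/2}$. ∎

**Lemma 2.** *A.a.s. every induced ball of radius $25r$ in $G$ contains at most one cycle.*

*Proof.* Otherwise a breadth-first tree and two further edges give a connected leafless subgraph $H$ with $\operatorname{cyc}(H)=2$ and $|H|\le100r+2$. Apply Lemma 1 with $v_i^2=y_i^2/(2c+2)$. The expected number of such subgraphs is $O((2c+2)^{100r+2}p^{-\delta/2})=o(1)$. ∎

### A.2 The expansion

Set $J_e=0$ for pairs outside $G$, and let $M=\sum_ix_i$. For any $J_0$, with $\xi_e=\tanh(J_e-J_0)$,

$$P(x)\propto e^{J_0M^2/2}\prod_e(1+\xi_ex_e),$$

where the product runs over all pairs. Under (A2b) and (A2c), take $J_0=0$ and $f\equiv1$.

Under (A2a), choose $J_0$ so that $\mathbb E\xi_e=0$. The $\xi_e$ are then i.i.d., with $pJ_0\to b_1$, $p\,\mathbb E\xi_e^2\to b_2$ and $\mathbb E|\xi_e|=O(1/p)$. Put

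$$f(x)=e^{J_0M^2/2}\,\mathbf 1\{|M|\le\sqrt p\log p\}.$$

Write $\hat f(B)=\mathbb E_x[fx_B]$. Then $f\le e^{\log^2p}$, and $\hat f(\emptyset)\ge1/C$. Choose $q\in(1,2]$ with $qb_1<1$, so that $\mathbb E_xe^{qJ_0M^2/2}\le C$. Bonami's inequality states that $\sum_B(q-1)^{|B|}\hat f(B)^2\le\|f\|_q^2$. Since $\hat f(B)$ depends only on $|B|$ and $\binom pk\ge(p/k)^k$, we get

$$|\hat f(B)|\le C\,(C|B|/p)^{|B|/2}. \tag{5}$$

In all three cases, therefore, $|\hat f(B)|\le Cp^{-0.4|B|}$ whenever $|B|\le2L+4$.

Define $v_i^2$ as $\lambda^2\mathbb E\xi_e^2$, $\lambda^2ay_i^2$ or $\lambda\theta_{\max}y_i^2$ under (A2a), (A2b) or (A2c) respectively. Choose the constant $\lambda>1$ so close to one that $\lambda|\xi_e|\le1$ and Lemma 1 applies. For all integers $m_e\ge1$,

$$\Big|\mathbb E\prod_{e\in H}(\lambda\xi_e)^{m_e}\Big|\le w(H),\qquad \mathbb E\prod_{e\in H}|\xi_e|\le C^{|H|}w(H). \tag{6}$$

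Under (A2a) and (A2b), the first expectation vanishes if some $m_e=1$. Under (A2c), the first bound holds with the absolute value inside.

For a node set $A$ and a set $D$ of pairs, define

$$Z^D_A=\mathbb E_x\Big[fx_A\prod_{e\notin D}(1+\xi_ex_e)\Big]=\sum_{\ell\ge0}Z^D_{A,\ell},\qquad Z^D_{A,\ell}=\sum_{|F|=\ell,\ F\cap D=\emptyset}\xi^F\,\hat f(\partial F\,\triangle\, A).$$

**Lemma 3.** *Uniformly in $D$ and in $|A|\le4$:*

1. *for fixed $k$ and $\ell\le L$, $\ \mathbb E(Z^D_{A,\ell})^{2k}\le C_k\lambda^{-2k\ell}$;*
2. *for every $\ell$, $\ \mathbb E|Z^D_{A,\ell}|\le Ce^{\log^2p}\lambda^{-\ell}$.*

*Proof.* (1) Expand $\mathbb E(\lambda^\ell Z^D_{A,\ell})^{2k}$ over tuples $(F_1,\dots,F_{2k})$. Put $H=\bigcup F_t$ and $B_t=\partial F_t\triangle A$. By (5) and (6), a term is at most $C_kw(H)\prod_tp^{-0.4|B_t|}$ in modulus.

In a nonzero term, each leaf of $H$ outside $A$ belongs to at least two of the $B_t$. Under (A2a), this holds because its edge lies in at least two of the $F_t$. In the other cases all $B_t$ are empty, so there is no such leaf.

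Given $H$ and the $B_t$, each $F_t$ has at most $2^{\operatorname{cyc}(H)}$ choices. Sum over the $B_t$ node by node. Each of the $O(kL)$ nodes in $H$ or $A$ gives a factor of at most $(1+p^{-0.4})^{2k}$. Each leaf outside $A$ gives at most $4^kp^{-0.8}\le p^{-3/4}$. Now apply (3) with $Q=4^k$.

(2) Under (A2c), use the triangle inequality and (4). Otherwise the monomials $\xi^F$ are orthogonal, and

$$\lambda^{2\ell}\,\mathbb E(Z^D_{A,\ell})^2\le\sum_B\hat f(B)^2\sum_{\partial F=A\triangle B}w(F)\le C\|f\|_2^2. \qquad ∎$$

**Lemma 4.** *A.a.s. $Z:=Z_\emptyset^\emptyset\ge1/\log p$.*

*Proof.* Write $Z_\ell=Z^\emptyset_{\emptyset,\ell}$, and let $\Gamma$ range over the cycles of the complete graph. Put

$$U=\sum_\ell\Big|\sum_{|\Gamma|=\ell}(\lambda\xi)^\Gamma\Big|+\sum_\Gamma\big((\lambda\xi)^\Gamma\big)^2.$$

By (6) and orthogonality, or the triangle inequality under (A2c), $\mathbb EU\le2\sum_\ell\rho^{\ell/2}$.

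Fix an integer $s$, and let $\Pi(z)=\prod_{|\Gamma|\le s}(1+z^{|\Gamma|}\xi^\Gamma)=\sum_\ell\pi_\ell z^\ell$. Since $\log(1+t)\ge t-Ct^2$ for $|t|\le1/\lambda$, we have $\Pi(1)\ge e^{-CU}$. Since $|1+\zeta|\le\exp(\operatorname{Re}\zeta+|\zeta|^2/2)$, we have $|\Pi(z)|\le e^U$ on $|z|=\lambda$. Hence $|\pi_\ell|\le e^U\lambda^{-\ell}$.

For $\ell\le s$, we claim that $Z_\ell-\hat f(\emptyset)\pi_\ell\to0$ in probability. Vertex-disjoint unions of cycles cancel in this difference. Two kinds of terms remain.

- The other terms of $\pi_\ell$, and the other terms of $Z_\ell$ with $\partial F=\emptyset$, are supported on leafless graphs with at most $s$ edges that are not such unions. Each graph occurs $O_s(1)$ times. Their $L^1$ norm is $o(1)$ by (6) and Lemma 1.
- Terms with $\partial F\ne\emptyset$ occur only under (A2a). By orthogonality their sum has second moment at most $C\sum_Fw(F)p^{-0.8|\partial F|}$, which is $o(1)$ by Lemma 1.

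This proves the claim. With constants independent of $s$, it follows that

$$Z\ge\hat f(\emptyset)\big(e^{-CU}-Ce^U\lambda^{-s}\big)-\sum_{\ell>s}|Z_\ell|-o_{\mathbb P}(1).$$

Lemma 3 gives $\mathbb E\sum_{\ell>s}|Z_\ell|\le C\lambda^{-s}+o(1)$. Since $U$ is tight and $s$ is arbitrary, $1/Z$ is tight. ∎

### A.3 Correlations are local

**Proposition 1.** *There is $\delta_1>0$ such that a.a.s. the following holds for all $|A|\le4$ and all $D\subseteq G$ with $|D|\le2$. If some $u\in A$ is at distance more than $r$ from $A\setminus\{u\}$ in $G-D$, then $|\langle x_A\rangle_{G-D}|\le p^{-\delta_1}$.*

*Proof.* By spin-flip symmetry we may assume that $|A|$ is even.

*Long terms.* There are at most $p^9$ triples $(A,D,\ell)$ with $r<\ell\le L$, where $D$ is any set of at most two pairs. For each of them, Lemma 3(1) gives $\mathbb P(|Z^D_{A,\ell}|>\lambda^{-r/2})\le C_k\lambda^{-kr}$. This is at most $p^{-10}$ for a large constant $k$. By Lemma 3(2), the terms with $\ell>L$ have total expected modulus $p^{-\omega(1)}$. So a.a.s. $\sum_{\ell>r}|Z^D_{A,\ell}|\le p^{-\Omega(1)}$ for all $A$ and $D$.

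*Short terms.* Under (A2b) and (A2c), the terms with $\ell\le r$ vanish. Indeed, any $F\subseteq G-D$ with $\partial F=A$ contains a path from $u$ to $A\setminus\{u\}$.

Assume (A2a). By (5) and the evenness of $f$, there is a constant $C_1$ with two properties. First, $|\xi_e|\le C_1/p$ for $e\notin G$. Second, $|\hat f(B)|$ is at most $C(C_1/p)^{|B|/2}$ times the number of perfect matchings of $B$.

Put $z=1/(8(1+c+C_1))$. Let $g_i=\sum_Pz^{|P|}$, summed over the paths in $G$ from $i$ of length $0,\dots,r$. A.a.s.,

$$\max_ig_i\le4\log p,\qquad \sum_ig_i\le2p,\qquad \sum_{\text{cycles }\Gamma\subseteq G}z^{|\Gamma|}\le\log\log p. \tag{7}$$

The last bound follows from Markov's inequality. The second holds because the number of directed paths of length $\ell$ has mean at most $pc^\ell$ and, for fixed $\ell$, variance $O(p)$. For the first, Lemma 2 gives $g_i\le2\sum_jz^{d(i,j)}$. This sum is stochastically dominated by $W=\sum_\ell z^\ell N_\ell$, where the $N_\ell$ are the generation sizes of a $\mathrm{Bin}(p,c/p)$ branching process. We have $\mathbb Ee^{tW}\le\exp(t+c(\mathbb Ee^{ztW}-1))$, so induction on the number of generations gives $\mathbb Ee^{tW}\le e^{2t}$ for $0\le t\le1$. A union bound finishes the proof of (7).

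Form a multigraph whose *strong* edges are those of $G-D$, with weight $z$. Join every pair of nodes also by two *weak* edges of weight $zC_1/p$. A set $F$ with $|F|\le r$ and $F\cap D=\emptyset$, together with a matching of $\partial F\triangle A$, injectively determines an edge set $F'$ of this multigraph. It satisfies $\partial F'=A$ and $|F'|\le3r$, and has at most $r$ strong edges. Thus $\sum_{\ell\le r}|Z^D_{A,\ell}|$ is at most $Cz^{-3r}$ times the total weight of such sets $F'$.

Each $F'$ splits into cycles and at most two paths that pair up $A$. The path from $u$ must use a weak edge. By (7), the relevant paths from $i$ to $j$ with exactly $m\ge1$ weak edges have total weight at most

$$g_ig_j\,(2zC_1/p)^m(2p)^{m-1}\le g_ig_j2^{-m}/p .$$

Likewise, the relevant cycles with exactly $m\ge1$ weak edges have total weight at most $2^{-m}$. So the path from $u$ contributes $O(\log^2p/p)$, the other path $O(\log p)$, and the cycles at most $\exp(1+\log\log p)$. The short terms total at most $z^{-3r}p^{-1+o(1)}$, which is below $p^{-1/2}$ for small $\gamma$.

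*Normalization.* Let $\widetilde Z^D_A$ be $Z_A^D$ with the indicator in $f$ removed. The two differ only under (A2a). There, since the factors $1+\xi_ex_e$ are positive, independent and of mean one,

$$\mathbb E|\widetilde Z_A^D-Z_A^D|\le\mathbb E_x\big[e^{J_0M^2/2}\mathbf 1\{|M|>\sqrt p\log p\}\big]=p^{-\omega(1)}$$

by the inequalities of Hölder and Hoeffding. A union bound makes this error negligible for all $A$ and $D$. Also $\widetilde Z^D_\emptyset\ge Z/4\ge1/(4\log p)$ by Lemma 4. Finally, $\widetilde Z^D_A/\widetilde Z^D_\emptyset$ is the mean of $x_A$ after the potentials on $D$ are reset to $J_0=O(1/p)$. It is therefore within $O(1/p)$ of $\langle x_A\rangle_{G-D}$. ∎

For $|A|\le5$, let $G[A]$ denote the subgraph induced by the nodes within distance $2r$ of $A$. Let $\Sigma^{[A]}$ be the correlation matrix of the model on $G[A]$. The component of any $u\in A$ lies in the ball of radius $25r$ about $u$, so it has at most one cycle. In the high-temperature expansion of $\Sigma^{[A]}_{uv}$, the numerator then has at most two terms, each containing a $u$–$v$ path. The denominator is at least $1-\theta_{\max}$. Hence

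$$|\Sigma^{[A]}_{uv}|\le2\theta_{\max}^{\,d(u,v)}/(1-\theta_{\max}). \tag{8}$$

**Proposition 2.** *There is $\delta_2>0$ such that a.a.s. $|\Sigma_{uv}-\Sigma^{[A]}_{uv}|\le p^{-\delta_2}$ for all $|A|\le5$ and all $u,v\in A$.*

*Proof.* Fix $v\in A$, and put $e_u=|\Sigma_{uv}-\Sigma_{uv}^{[A]}|$ for every node $u$ of $G[A]$. Then $e_v=0$. If $d(u,v)>r$, then $e_u\le p^{-\Omega(1)}$ by (8) and Proposition 1.

Let $1\le d(u,v)\le r$. Let $N$ be the set of neighbors of $u$ through which a path from $u$ to $v$ in $G[A]$ begins, so that $|N|\le2$. Put $D=\{uj:j\in N\}$ and $h=\sum_{j\in N}J_{uj}x_j$. In $G[A]-D$, the node $u$ is disconnected from $N\cup\{v\}$. Since $G[A]$ contains the ball of radius $r$ about $u$, their distance in $G-D$ exceeds $r$.

The identity $e^{x_uh}(x_u-\tanh h)=x_u/\cosh h$ gives

$$\langle(x_u-\tanh h)\,x_v\rangle=\frac{\langle x_ux_v/\cosh h\rangle_{G-D}}{\langle e^{x_uh}\rangle_{G-D}}=O(p^{-\delta_1}).$$

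Here we expanded $x_v/\cosh h$ in monomials on $N\cup\{v\}$ and applied Proposition 1. In $G[A]$ the same quantity is exactly zero.

An odd function of at most two signs is linear. So $\tanh h=\sum_{j\in N}a_jx_j$, with $\sum|a_j|\le\tanh(2J_{\max})<1$. Therefore $e_u\le\tanh(2J_{\max})\max_je_j+O(p^{-\delta_1})$. Maximizing over $u$ proves the claim. ∎

### A.4 Analysis of the test

**Lemma 5.** *Consider (1) on a graph whose components each have at most one cycle, and put $K=\Sigma^{-1}$.*

1. *$K_{uv}=0$ on non-edges, and $|K_{uv}|\ge2\tau$ on edges.*
2. *Let $u,v\in A$. If every $u$–$v$ path of length at least two meets $A\setminus\{u,v\}$, then $[(\Sigma_A)^{-1}]_{uv}=K_{uv}$.*
3. *If $|A|\le5$, then $\|(\Sigma_A)^{-1}\|\le\Lambda$.*

*Proof.* (1) On a cycle, the conditional mean of $x_u$ given the other spins is $\tanh(Jx_j+J'x_{j'})=a_jx_j+a_{j'}x_{j'}$. Here

$$|a_j|=\tfrac12|\tanh(J'+J)-\tanh(J'-J)|\ge2\tau,$$

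and similarly for $a_{j'}$. Row $u$ of $K$ is the coefficient vector of $x_u-a_jx_j-a_{j'}x_{j'}$ divided by the variance of this residual, which is at most one.

Every component is built from a node or a cycle by attaching leaves. Attaching $u$ to $v$ leaves the law of the old spins unchanged, and $x_u-\theta_{uv}x_v$ is uncorrelated with them. It therefore adds $(\mathbf e_u-\theta_{uv}\mathbf e_v)(\mathbf e_u-\theta_{uv}\mathbf e_v)^T/(1-\theta_{uv}^2)$ to $K$, where $\mathbf e_u$ is a coordinate vector. This preserves the claim.

(2) By (1), the correction term in the Schur complement formula has zero $(u,v)$ entry.

(3) Remove a node $u\in A$. The components that meet $A\setminus\{u\}$ were joined to $u$ by at most five edges. By flip symmetry, summing out the other components gives a factor independent of $x_u$. So the conditional variance of $x_u$ given the other spins in $A$ is at least $\cosh^{-2}(5J_{\max})$. Hence $(\Sigma_A)^{-1}$ has trace at most $\Lambda$. ∎

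*Proof of Theorem 1.* For large $C_0$, (A1) gives $n\ge24\varepsilon^{-2}\log p$. By Hoeffding's inequality, a.a.s. all entries of $\widehat\Sigma-\Sigma$ have modulus at most $\varepsilon/2$. Since $\varepsilon\ge p^{-o(1)}$, Proposition 2 shows that $\widehat\Sigma_A$ is entrywise within $\varepsilon$ of $\Sigma^{[A]}_A$ for all $|A|\le5$.

For $j\le3$, an entrywise perturbation of $\Sigma_A^{[A]}$ of size $j\varepsilon$ has norm at most $5j\varepsilon\le1/(2\Lambda)$. By Lemma 5(3), it preserves invertibility and changes the inverse by at most

$$2\Lambda^2\cdot5j\varepsilon=j\tau/2. \tag{9}$$

*Edges.* Let $uv\in G$. The ball of radius $25r$ about $u$ contains at most one other $u$–$v$ path. Let $T$ consist of the neighbor of $u$ on that path, or be empty if there is none. By Lemma 5, for every $A\supseteq\{u,v\}\cup T$ with $|A|\le5$, the $(u,v)$ entry of $(\Sigma_A^{[A]})^{-1}$ has modulus at least $2\tau$.

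Take $A=\{u,v\}\cup T$, and suppose that $u$ and $v$ lie in different components of $\widehat G_0$ restricted to $A$. The entries of $\Sigma_A^{[A]}$ between different components have modulus at most $3\varepsilon$. Setting them to zero makes the $(u,v)$ entry of the inverse vanish, contradicting (9). Hence $\mathcal C(u)$ contains every neighbor of $u$. The set $T$ is thus available in (2) for every $S$, and the statistic is at least $3\tau/2$.

*Non-edges.* Let $uv\notin G$. Let $S$ consist of the neighbors of $u$ through which the $u$–$v$ paths in the same ball begin. Then $|S|\le2$ and $S\subseteq\mathcal C(u)\setminus\{v\}$. By Lemma 5 and (9), the statistic is at most $\tau/2$.

*Running time.* Computing $\widehat\Sigma$ costs $O(np^2)$. The rest costs $O(p^2+\sum_u|\mathcal C(u)|^4)$. By (8), each $\mathcal C(u)$ lies within distance $O(\log(1/\varepsilon))=o(\log p)$ of $u$ in $G$. The expected number of paths of length $\ell$ is at most $pc^\ell$. So a.a.s. both $\sum_u|\mathcal C(u)|$ and $\max_u|\mathcal C(u)|^2$ are at most $p^{1+o(1)}$, which gives $\sum_u|\mathcal C(u)|^4\le p^{5/2+o(1)}$. On Erdős–Rényi graphs, (7) gives $|\mathcal C(u)|\le z^{-o(\log p)}g_u=p^{o(1)}$. ∎

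## Appendix B: Proof of Theorem 2

Let $x$ and $x'$ be independent samples from the same model. Write $R=\frac1p\sum_ix_ix_i'$ for their overlap and $m,m'$ for their average spins. Theorem 2 follows from Propositions 3–5.

### B.1 Long-range order prevents recovery

**Lemma 6.** *If, with probability $\pi$, two nodes of degree at least four have equal data columns, then every estimator errs with probability at least $\pi/2-o(1)$.*

*Proof.* The posterior of $G$ is invariant under the node permutations that fix the data. Given the data and its orbit under these permutations, $G$ is therefore uniform on the orbit. If exchanging the two nodes fixes $G$, they have three common neighbors, which Lemma 2 excludes a.a.s. Otherwise the orbit has at least two elements. ∎

**Proposition 3.** *If $\liminf\mathbb E\langle R^2\rangle>0$, then the conclusion of Theorem 2 holds.*

*Proof.* We may take $n=\lceil K\log p\rceil$. Fix $\eta>0$ so small that a Hamming ball of radius $2\eta n$ in $\{-1,1\}^n$ has at most $\sqrt p$ points.

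Let $u=p$, and let $\langle\cdot\rangle_-$ refer to the model on $G-u$. The marginal of the full model has density at most $e^{J_{\max}\deg u}$ with respect to it. Since $\deg u$ is tight, $\mathbb E\langle R^2\rangle_-\ge q_0$ for a constant $q_0>0$.

Condition on $\deg u=d$, with neighbors $w_1,\dots,w_d$. These are uniform and independent of $G-u$. Put

$$\Phi_\pm=\prod_{j\le d}(1\pm\theta_{uw_j}x_{w_j}),\qquad N=\langle\Phi_+\rangle_-=\langle\Phi_-\rangle_-\le2^d.$$

*Step 1: $N$ is large with positive probability.* Averaging over the neighbors and their potentials gives

$$\mathbb EN^2=\mathbb E\Big\langle\Big(1+\frac{b_1(m+m')+b_2R}{c}\Big)^d\Big\rangle_-+O(1/p).$$

The base is nonnegative, being an average of positive numbers. Among the four equally likely pairs $(\pm x,\pm x')$, at least one has $R\ge0$ and $b_1(m+m')\ge0$. By Jensen's inequality, $\mathbb EN^2\ge\frac14(1+b_2q_0/c)^d-o(1)$. Fix $d\ge4$ so that this exceeds $\eta^{-2}+1$. Then $\mathbb P(N\ge1/\eta)\ge4^{-d}$.

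*Step 2: pinning.* Let $h_k$ be the expected conditional entropy of $x_{k+1}$ given $x_1,\dots,x_k$ in the model on $G-u$. By exchangeability, $h_k$ is nonincreasing and lies in $[0,\log2]$.

Given $x_1,\dots,x_k$, compare the joint law of the $d$ neighboring spins with the product of its marginals. The expected Kullback–Leibler divergence is

$$dh_k-\sum_{j=0}^{d-1}h_{k+j}+o(1)\le d(h_k-h_{k+d})+o(1).$$

This can be made smaller than any given constant by some $k\le k_0$, with $k_0$ independent of $p$. Let $\Delta$ be the total variation distance between the two conditional laws. By the inequalities of Pinsker and Markov, we can choose $k$ so that $\mathbb P(\langle\Delta\rangle_->2^{-d})\le4^{-d}/2$.

*Step 3: prediction.* Let $\phi_\pm$ and $\mu_j$ be the conditional means of $\Phi_\pm$ and $x_{w_j}$ given $x_1,\dots,x_k$, in the model on $G-u$. Then $\phi_\pm$ is within $2^d\Delta$ of $\prod_j(1\pm\theta_{uw_j}\mu_j)$. The product of these two expressions is at most one, so $\min(\phi_+,\phi_-)\le1+2^d\Delta$. In the full model, the best predictor of $x_u$ from $x_1,\dots,x_k$ therefore has error probability

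$$\frac{\langle\min(\phi_+,\phi_-)\rangle_-}{2N}\le\frac{1+2^d\langle\Delta\rangle_-}{2N}.$$

By Steps 1 and 2, this is at most $\eta$ with probability at least $4^{-d}/2$.

*Step 4: collision.* Call a node outside $\{1,\dots,k\}$ *frozen* if it has degree $d$ and its spin can be predicted from $x_1,\dots,x_k$ with error at most $\eta$. By exchangeability, each such node is frozen with probability at least a constant $\kappa_0>0$. So with probability at least $\kappa_0/2$, at least $\kappa_0p/3$ nodes are frozen.

Fix such a model. By the inequalities of Chebyshev and Markov, a.a.s. at least half of the frozen columns are within Hamming distance $2\eta n$ of their predictions. There are at most $2^{2^{k_0}}$ predictors, so these columns take $O(\sqrt p)$ values. Two of them coincide, and Lemma 6 applies. ∎

### B.2 Long-range order when $b_2>1$

**Proposition 4.** *If $b_2>1$, then $\liminf\mathbb E\langle R^2\rangle>0$.*

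For $0\le t\le1$, the Bethe Hessian $\mathbf H(t)$ is the symmetric matrix defined by

$$y^T\mathbf H(t)y=\sum_uy_u^2+\sum_u\sum_{v:\,uv\in G}\frac{t^2\theta_{uv}^2y_u^2-t\theta_{uv}y_uy_v}{1-t^2\theta_{uv}^2}.$$

The non-backtracking matrix $\mathbf B$ is indexed by directed edges. Its entry at $((u,v),(v,w))$ is $\theta_{vw}$ for $w\neq u$, and its other entries vanish. We use two published results.

**Weighted Ihara–Bass formula [18].** $\det(I-t\mathbf B)=\det\mathbf H(t)\prod_{e\in G}(1-t^2\theta_e^2)$.

**Stephan–Massoulié [20, Theorem 2], special case.** Consider a graph on $N$ nodes with independent edges of probabilities $P_{ij}=O(1/N)$, expected degrees at least one, and independent weights $|W_{ij}|\le1$. Put $\mathbf Q=(P_{ij}\mathbb EW_{ij})$ and $\mathbf K=(P_{ij}\mathbb EW_{ij}^2)$. Suppose that:

- both matrices have bounded rank, and all row sums of $\mathbf K$ equal a constant $\varrho>1$;
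- the nonzero eigenvalues of $\mathbf Q$ are fixed, with orthonormal eigenvectors having entries $O(N^{-1/2})$, and $\|\mathbf Q\|>\sqrt\varrho$.

Then a.a.s. all but at most $\operatorname{rank}\mathbf Q$ eigenvalues of the weighted non-backtracking matrix have modulus at most $(1+o(1))\sqrt\varrho$.

Test vectors of the kind used below appear in community detection [21]. Here they are built from independent samples of the model.

*Proof.* *Step 1: at most two negative eigenvalues.* Apply the second result to the disjoint union of $(G,\theta)$ and an independent $\mathcal G_{\rm ER}(p,b_2/p)$ with unit weights. Here $c>\varrho=b_2>1$, and $\mathbf Q$ has rank at most two, with eigenvalues $b_1$ and $b_2>\sqrt{b_2}$. Our $\mathbf B$ is a direct summand of the resulting matrix.

For fixed $t<b_2^{-1/2}$, it follows that a.a.s. $\det\mathbf H$ has at most two zeros in $[0,t]$, counted with multiplicity. We have $\mathbf H(0)=I$, and the dimension of the kernel at a zero is at most its order. So a.a.s. $\mathbf H(t)$ has at most two negative eigenvalues.

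*Step 2: the local limit.* Suppose that $\mathbb E\langle R^2\rangle\to0$ along a subsequence. Fix $\ell$, choose two independent uniform roots, and expose all pairs with an endpoint within distance $\ell$ of a root. The exposed edges converge in law to two independent Poisson($c$) Galton–Watson trees, cut at depth $\ell+1$, with i.i.d. potentials.

Condition on the shapes of these trees, and delete the nodes of depth at most $\ell$ to obtain $G'$. The law of $G'$ with its potentials is exchangeable. The model on $G'$ and the marginal of the model on $G$ have densities within a constant factor of each other, so $\mathbb E\langle R^2\rangle_{G'}\to0$. For each nonempty set $A$ of nodes of depth $\ell+1$,

$$\mathbb E\langle x_A\rangle_{G'}^2=\mathbb E\langle R^{|A|}\rangle_{G'}+o(1)\to0 .$$

These spins are thus asymptotically uniform in $G'$. Consequently, in $G$, the law of the spins on the two trees approaches the Ising model on the trees alone, in total variation and in probability.

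*Step 3: test vectors.* Put $t_0=1/b_2$ and

$$y_u(x)=t_0^{\ell}\sum_P\theta^Px_{\operatorname{end}(P)},$$

summed over the paths $P$ of length $\ell$ from $u$. Let $y^1,y^2,y^3$ come from three independent samples.

Each $p^{-1}(y^i)^T\mathbf H(t)y^j$ is a node average of a local function bounded by a power of the neighborhood size, which has bounded moments of every order. By Step 2, it converges in $L^2$ to its expectation on the tree. For $i\ne j$ the limit is zero, since $y$ is odd in $x$. Call the limit for $i=j$ $\varphi_\ell(t)$.

On the tree, the variables $\theta'_e=\theta_ex_e$ are i.i.d., with $\mathbb E[\theta'\mid\theta]=\theta^2$. At the root, $Y_\ell=x_uy_u=t_0^\ell\sum_P(\theta')^P$ is a martingale of mean one, and $\mathbb EY_\ell^2=1+t_0\mathbb EY_{\ell-1}^2$. It converges in $L^2$ to a limit with second moment $s=1/(1-t_0)$.

Across an edge $uv$, the pair $(x_uy_u,x_vy_v)$ converges in $L^2$ to

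$$(Y+t_0\theta'Y',\ \ Y'+t_0\theta'Y).$$

Here $Y$ and $Y'$ are independent copies of the martingale limit, independent of the edge variable $\theta'$. There are on average $c$ directed edges per node. Hence $\varphi_\ell(t)\to\varphi(t)=s+c\,\mathbb E[\theta^2\chi_\theta(t)]$, where

$$\chi_\theta(t)=\frac{t^2(s+st_0^2\theta^2+2t_0\theta^2)-t(1+t_0^2\theta^2+2t_0s)}{1-t^2\theta^2}.$$

Direct calculation gives $\chi_\theta(t_0)=-st_0^2-t_0$ and $\chi_\theta'(t_0)=-1$ for every $\theta$. Therefore $\varphi(t_0)=s(1-t_0)-1=0$ and $\varphi'(t_0)=-b_2<0$.

Choose $t\in(t_0,b_2^{-1/2})$ with $\varphi(t)<0$, and then $\ell$ with $\varphi_\ell(t)<0$. Along the subsequence, the $3\times3$ matrix $((y^i)^T\mathbf H(t)y^j)$ is a.a.s. negative definite. So $\mathbf H(t)$ has at least three negative eigenvalues, contradicting Step 1. ∎

### B.3 Long-range order when $b_1>1>b_2$

**Proposition 5.** *If $b_1>1>b_2$, then $\liminf\mathbb E\langle R^2\rangle>0$.*

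*Proof.* In this proof, $Z=\mathbb E_x\prod_{e\in G}(1+\theta_ex_e)$. Fix a small $s>0$, rounded to an attainable value of $m$. The constants $C$ below do not depend on $s$. Let $Z_s$ be the average of the same product over the slice $\{m=s\}$, and let $\langle\cdot\rangle_s$ refer to the model restricted to that slice.

For $t\in[0,1]$, give the edges probability $tc/p$, and put

$$\psi(t)=tb_1ps^2/2-\mathbb E\log Z_s,\qquad\text{so that }\psi(0)=0.$$

With $\theta$ an independent copy of the edge variable,

$$\frac{d}{dt}\mathbb E\log Z_s=\frac cp\sum_e\mathbb E\log(1+\theta\langle x_e\rangle_s)+O(1).$$

The sum runs over all pairs, and the error accounts for pairs already in $G$. Using $\log(1+a)\ge a-Ca^2$ for $|a|\le\theta_{\max}$, we obtain

$$\psi'(t)\le Cp\,\mathbb E\langle R^2\rangle_s+C. \tag{10}$$

Choose $\eta>0$ with $b_2+\eta<1$. Jensen's inequality and the independence of the pairs give

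$$\frac{\eta p}2\,\mathbb E\langle R^2\rangle_s\le\log\mathbb E\big[Z_s^2\langle e^{\eta pR^2/2}\rangle_s\big]-2\,\mathbb E\log Z_s\le2\psi(t)+\log\mathbb E_{\rm slice}\,e^{(b_2+\eta)pR^2/2},$$

where $\mathbb E_{\rm slice}$ averages over two independent uniform points of the slice.

The uniform measure on the slice is at most $p+1$ times the product measure with mean $s$. Under two such product measures, $\sqrt p\,(R-s^2)$ is sub-Gaussian with variance proxy one. Choose $\eta'>0$ with $(1+\eta')(b_2+\eta)<1$, and use

$$R^2\le(1+\eta')(R-s^2)^2+(1+1/\eta')s^4.$$

The last logarithm is then at most $C(ps^4+\log p)$. By (10) and Grönwall's inequality, $\psi(1)\le C(ps^4+\log p)$.

The slice has uniform probability at least $e^{-p(s^2/2+s^4)}/(p+1)$. At $t=1$, therefore,

$$\mathbb E\log Z\ge p\big[(b_1-1)s^2/2-Cs^4\big]-C\log p\ge3\kappa_1p$$

for some $\kappa_1>0$, once $s$ is small. The Efron–Stein inequality gives $\operatorname{Var}\log Z=O(p)$, so a.a.s. $Z\ge e^{2\kappa_1p}$.

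The contribution of $\{|m|\le s_1\}$ to $Z$ has mean at most $e^{b_1ps_1^2/2}$, which is at most $e^{\kappa_1p}$ for a small constant $s_1>0$. Thus a.a.s. $\langle m^2\rangle\ge s_1^2/2$. Finally, by the Cauchy–Schwarz inequality,

$$\langle R^2\rangle=p^{-2}\sum_{u,v}\Sigma_{uv}^2\ge\Big(p^{-2}\sum_{u,v}\Sigma_{uv}\Big)^2=\langle m^2\rangle^2. \qquad ∎$$
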